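\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathrm{S}_{++}(p)}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\codim}{\operatorname{codim}}

\title{Multivariate Generalized Gaussian Distribution:
Convexity and Existence by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhang, Wiesel and Greco on scatter estimation in
the multivariate generalized Gaussian distribution (MGGD) and other
elliptical models. It gives conditions under which the negative
log-likelihood is geodesically convex, is strictly so, and attains its
minimum. We prove the whole theorem from elementary facts. The main
contribution is the proof of existence. At each level, a dimension count
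bounds the number of large eigenvalues of the inverse scatter matrix by the
number of large Mahalanobis distances, and one integration over the level
shows that the sublevel sets are compact. No limits of eigenvectors,
asymptotics along geodesics, or induction are needed. The second
contribution is a proof of strict convexity that looks at a single sample.
The existence result for graphical models follows from the same bound.
\end{abstract}

\section{Introduction}

Robust estimates of covariance are often defined by minimizing the negative
log-likelihood of an elliptically symmetric (ES) distribution. This function
is usually non-convex and its domain is open, so neither the existence nor
the uniqueness of the estimate is evident. The main theorem of Zhang, Wiesel
and Greco \cite[Theorem 1]{ZWG} settles both questions without
differentiability assumptions. Its part (a) establishes geodesic convexity.
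Its part (b), which is quoted there without proof, is the existence
criterion of Kent and Tyler \cite[Theorem 2.1]{KT}. Both remain in current
use \cite{YT}. Here we give a short, self-contained proof of the two parts.

Most of the difficulty lies in existence, for which two methods are
established. The first goes back to \cite{KT} and is written out for general
distributions in \cite[Theorem 3]{DSW}. It follows a sequence of matrices to
the boundary, extracts a subsequence whose eigenvectors converge, partitions
the data by the limiting flag of subspaces, and balances the growth rates of
the eigenvalues. The second method uses geodesic convexity \cite{AMR,DPS,DT}.
It reduces coercivity to a statement about geodesic rays
\cite[Lemma 3.15]{DT}, computes the asymptotic slope on each ray, and sums
over a flag of eigenspaces to show that the slope is positive. A concise
version, for the Cauchy likelihood and data in general position, is in
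\cite[Section 3.2.6]{Severa}. Since part (b) assumes no convexity, this
method must also pass to a geodesically convex minorant.

Both methods study the objective at infinity. We instead fix one matrix and
observe that two subspaces intersect trivially: the span of the samples with
small Mahalanobis distance, and the span of the eigenvectors of the inverse
matrix with large eigenvalue. Comparing their dimensions and integrating
gives a lower bound that holds at every matrix.

The tools are classical. That an ellipsoid containing many samples cannot be
thin is used in the theory of S-estimators \cite{Davies,Lopuhaa} to control
the shortest axis. We apply it to all axes and all levels, through the
dimension argument behind the Courant--Fischer theorem and the layer-cake
formula. The resulting inequality is of the type that governs finiteness of
Brascamp--Lieb constants, which is proved in \cite{BCCT} by compactness of
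the set of orthonormal bases and telescoping. What we claim as new is the
counting proof, which we have not seen elsewhere.

For convexity, we use the standard joint diagonalization argument; see
\cite{AMR,Wiesel} and \cite[Example 3.8]{DT}. It is already very short, and
we claim no improvement on it. For strictness, \cite{ZWG} appeals to a
classification of equality cases based on \cite{Zhang}. We avoid that step
by choosing one sample and distinguishing two cases.

Section \ref{sec:prel} recalls the definitions. Section \ref{sec:main}
states and proves the theorem. Section \ref{sec:chordal} applies it to
graphical models, and Section \ref{sec:disc} closes with two variants.

Throughout, $\PD$ is the set of real symmetric positive definite
$p\times p$ matrices and $\|\cdot\|$ is the Euclidean norm. We write
$\codim V=p-\dim V$ and $\log_+x=\log\max\{x,1\}$.

\section{Preliminaries}\label{sec:prel}

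The main theorem needs only the first of the following two notions.

\subsection{Geodesic convexity}

The geodesic from $\Sigma_1$ to $\Sigma_2$ in $\PD$ is the curve
\begin{equation}\label{eq:geo}
\gamma(t)=\Sigma_1^{1/2}
\bigl(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}\bigr)^t\Sigma_1^{1/2}.
\end{equation}
A function $f$ on $\PD$ is geodesically convex if
\[
f(\gamma(t))\le(1-t)f(\Sigma_1)+tf(\Sigma_2)
\]
whenever $\Sigma_1\ne\Sigma_2$ and $0<t<1$. It is strictly geodesically
convex if this inequality is always strict, in which case it has at most one
minimizer.

\subsection{Chordal graphs}

Let $G$ be a graph on $\{1,\dots,p\}$. A matrix is $G$-sparse if its
$(j,k)$ entry vanishes whenever $j$ and $k$ are distinct and not adjacent.
The numbering is a perfect order if, for every vertex, its higher-numbered
neighbors form a clique. The chordal graphs are those that admit a perfect
order. The next fact is used only in Corollary \ref{cor:chordal}.

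\begin{proposition}[{\cite[Section 2.1]{FKMN}}]\label{prop:chol}
Let $G$ be numbered in a perfect order, and let $C$ be lower triangular with
positive diagonal. Then $CC^T$ is $G$-sparse if and only if $C$ is.
\end{proposition}

\section{Geodesic convexity and existence in MGGD}\label{sec:main}

A centered ES distribution with scatter matrix $\Sigma\in\PD$ has density
proportional to $(\det\Sigma)^{-1/2}\exp(-\rho(z^T\Sigma^{-1}z))$. The MGGD
with shape parameter $\beta>0$ is the case $\rho(x)=x^\beta/2$. For samples
$z_1,\dots,z_n\in\R^p$, the negative log-likelihood is, up to a constant,
\[
L_0(\Sigma)=\sum_{i=1}^n\rho\bigl(z_i^T\Sigma^{-1}z_i\bigr)
+\frac n2\log\det\Sigma .
\]
In what follows, $\rho$ need not come from a density.

\begin{theorem}[{\cite{ZWG,KT}}]\label{thm:main}
(a) Let $\rho$ be nondecreasing on $(0,\infty)$, with $\rho(e^x)$ convex.
Then $L_0$ is geodesically convex. It is strictly geodesically convex if,
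moreover, the samples span $\R^p$, $\rho$ is strictly increasing, and
$\rho(e^x)$ is strictly convex.

(b) Let $\rho$ be continuous on $[0,\infty)$, and let
\[
a_1=\sup\{a:\ x^{a/2}e^{-\rho(x)}\to0\text{ as }x\to\infty\}
\]
belong to $(0,\infty]$. Suppose that every proper linear subspace $V$ of
$\R^p$, including $\{0\}$, satisfies
\begin{equation}\label{eq:KT}
\frac{\#\{i:z_i\in V\}}{n}<1-\frac{\codim V}{a_1}.
\end{equation}
Then the sublevel sets of $L_0$ are compact. In particular, $L_0$ has a
minimizer in $\PD$.
\end{theorem}

We first compare this with the wording in \cite{ZWG}. Continuity in (a) is
automatic and has been omitted. If $\rho(0)$ is not defined, the samples are
understood to be nonzero. Condition \eqref{eq:KT} has to be restricted to
proper subspaces, as in \cite{KT}, since for $V=\R^p$ it reads $1<1$. Part
(b) assumes neither monotonicity nor convexity.

The strictness proof in \cite{ZWG} uses the assertion that, for spanning
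data, the functions $\log(z_i^T\gamma(t)^{-1}z_i)$ can all satisfy the
midpoint inequality with equality only if $\Sigma_1$ and $\Sigma_2$ are
proportional. This fails when the samples are the coordinate vectors and
both matrices are diagonal. The proof below does not need that assertion.

For the MGGD we have $a_1=\infty$, so \eqref{eq:KT} just says that the
samples span $\R^p$. Hence the theorem gives the following.

\begin{corollary}[{\cite{ZWG}}]
For spanning samples and any $\beta>0$, the MGGD likelihood has exactly one
maximizer.
\end{corollary}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
Zero samples only add a constant, so we discard them from the sum. Let
$\Sigma_1\ne\Sigma_2$ and $0<t<1$. Diagonalizing the middle factor of
\eqref{eq:geo} gives $\gamma(t)=B\diag(e^{-td_j})B^T$, with $B$ invertible
and $d_1,\dots,d_p$ not all zero. Thus $\log\det\gamma(t)$ is affine in $t$.
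With $w_i=B^{-1}z_i$,
\[
h_i(t):=z_i^T\gamma(t)^{-1}z_i=\sum_{j=1}^p w_{ij}^2e^{td_j}.
\]
H\"older's inequality gives $h_i(t)\le h_i(0)^{1-t}h_i(1)^t$. Since $\rho$
is nondecreasing and $\rho(e^x)$ is convex,
\begin{align}
\rho(h_i(t))&\le\rho\bigl(h_i(0)^{1-t}h_i(1)^t\bigr)\label{eq:one}\\
&\le(1-t)\rho(h_i(0))+t\rho(h_i(1)).\label{eq:two}
\end{align}
Summing over $i$ proves convexity.

Under the additional assumptions, choose $j$ with $d_j\ne0$. The $w_i$ span
$\R^p$, so $w_{ij}\ne0$ for some $i$, and this $h_i$ is strictly convex. If
$h_i(0)=h_i(1)$, then $h_i(t)<h_i(0)$ and \eqref{eq:one} is strict.
Otherwise \eqref{eq:two} is strict.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
\emph{Constants.} By \eqref{eq:KT}, the ratio
$n\codim V/\#\{i:z_i\notin V\}$ is finite and less than $a_1$ for every
proper $V$. It takes finitely many values. Its maximum $b$ therefore
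satisfies $0<b<a_1$, and for all subspaces $V$,
\begin{equation}\label{eq:b}
n\codim V\le b\,\#\{i:z_i\notin V\}.
\end{equation}
By the definition of $a_1$, there is $a>b$ with
$\rho(x)-\frac a2\log x\to\infty$ as $x\to\infty$. As $\rho$ is continuous,
there is $c$ with
\begin{equation}\label{eq:rho}
\rho(x)\ge\tfrac a2\log_+x-c\qquad(x\ge0).
\end{equation}
For each $I\subseteq\{1,\dots,n\}$, the convex hull of $0$ and the points
$\pm z_i$, $i\in I$, contains a ball about $0$ in the span of these points.
There are finitely many $I$, so one radius $r>0$ works for all of these
closed balls.

\emph{Counting.} Fix $\Sigma\in\PD$. Put $q_i=z_i^T\Sigma^{-1}z_i$, and let
$\lambda_1,\dots,\lambda_p$ be the eigenvalues of $r^2\Sigma^{-1}$. For
$s\ge1$ consider the ellipsoid
\[
E=\{x:\ x^T\Sigma^{-1}x\le s\}.
\]
Let $V$ be the span of the samples in $E$, and let $W$ be the span of the
eigenvectors with $\lambda_j>s$. Being convex and symmetric, $E$ contains
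every vector of length $r$ in $V$. It contains no vector of length $r$ in
$W$. Hence $V\cap W=\{0\}$, so $\dim W\le\codim V$. Every sample outside $V$
is outside $E$, so \eqref{eq:b} gives
\begin{equation}\label{eq:count}
n\,\#\{j:\lambda_j>s\}\le b\,\#\{i:q_i>s\}.
\end{equation}

\emph{Integrating.} Since
$\log_+x=\int_1^\infty\mathbf 1\{x>s\}\,\mathrm ds/s$, it follows from
\eqref{eq:count} that
\[
n\sum_{j=1}^p\log_+\lambda_j\le b\sum_{i=1}^n\log_+q_i .
\]
Combine this with \eqref{eq:rho} and
$\log\det\Sigma=2p\log r-\sum_j\log\lambda_j$. With $c'=np\log r-nc$ and
$\varepsilon=\min\{1,a/b-1\}>0$, we get
\begin{align}
L_0(\Sigma)&\ge c'+\frac n2\sum_{j=1}^p
\Bigl(\frac ab\log_+\lambda_j-\log\lambda_j\Bigr)\nonumber\\
&\ge c'+\frac{n\varepsilon}2\sum_{j=1}^p|\log\lambda_j|.\label{eq:bound}
\end{align}
On a sublevel set, the eigenvalues of $\Sigma$ therefore stay in a compact
subinterval of $(0,\infty)$. Since $L_0$ is continuous, its sublevel sets
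are compact and its minimum is attained.
\end{IEEEproof}

\section{Convexity and existence in chordal MGGD}\label{sec:chordal}

Compact sublevel sets give a minimizer on every nonempty relatively closed
subset of $\PD$. The second theorem of \cite{ZWG} therefore needs no
existence argument of its own. That theorem concerns
\[
L_1(C)=\sum_{i=1}^n\rho\bigl(\|C^Tz_i\|^2\bigr)-2n\sum_{j=1}^p\log C_{jj}
\]
on the convex set $\mathcal Y_G$ of $G$-sparse lower triangular matrices
with positive diagonal.

\begin{theorem}\label{thm:chordal}
Let $\rho$ be continuous and nondecreasing on $[0,\infty)$, with
$\rho(x^2)$ convex. Then $L_1$ is convex on $\mathcal Y_G$. If the samples
span $\R^p$, then

(a) $L_1$ is strictly convex when $\rho$ is strictly increasing;

(b) $L_1$ has a minimizer when $\rho$ is not constant.
\end{theorem}

This is \cite[Theorem 2]{ZWG} with nondegeneracy assumptions added. Some
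such assumptions are necessary. For $p=2$ and $G$ complete, both conclusions
fail if $\rho$ is constant, and $L_1$ does not depend on $C_{21}$ if all
samples equal $(1,0)^T$. Including $0$ in the domain costs nothing, since a
nondecreasing convex function on $(0,\infty)$ has a finite limit at $0$.

\begin{IEEEproof}
As in \cite{ZWG}, each data term is a nondecreasing convex function of the
seminorm $\|C^Tz_i\|$, so $L_1$ is convex.

(a) Suppose the convexity inequality is an equality at an interior point of
the segment from $C$ to $D$. Then it is an equality term by term. So $C$ and
$D$ have the same diagonal, and for $z_i\ne0$ equality in the triangle
inequality makes $C^Tz_i$ and $D^Tz_i$ proportional. If $z_{ik}$ is the last
nonzero coordinate of $z_i$, both vectors have $k$th coordinate
$C_{kk}z_{ik}\ne0$, so they coincide. As the samples span, $C=D$.

(b) The function $\rho(x^2)$ grows at least linearly, so Theorem
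\ref{thm:main}(b) applies to $\rho/2$ with $a_1=\infty$. The corresponding
$L_0$ satisfies $L_1(C)=2L_0((CC^T)^{-1})$. The set
$\{(CC^T)^{-1}:C\in\mathcal Y_G\}$ is nonempty, and it is closed in $\PD$
because the Cholesky factor depends continuously on the matrix.
\end{IEEEproof}

\begin{corollary}\label{cor:chordal}
For spanning samples, any graph $G$ and any $\beta>0$, the MGGD likelihood
has a maximizer among the matrices with $G$-sparse inverse. The maximizer is
unique if $G$ is chordal and $\beta\ge1/2$.
\end{corollary}

\begin{IEEEproof}
The constraint set is nonempty and closed in $\PD$, which gives existence.
For uniqueness, number $G$ in a perfect order and apply Proposition
\ref{prop:chol} and Theorem \ref{thm:chordal}(a) with $\rho(x)=x^\beta$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

We have derived the convexity part of the theorem from H\"older's inequality
and the existence part from the dimension count \eqref{eq:count}. The
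argument also covers two known variants.

For complex data, use conjugate transposes, squared moduli and complex
subspaces, and replace $\pm z_i$ by all multiples $e^{\mathrm i\theta}z_i$.
The proof is otherwise unchanged. Applied to $\rho/2$, it gives the complex
version of Theorem \ref{thm:main} stated in \cite{ZWG}.

For Tyler's estimator \cite{Tyler}, let $\rho(x)=\frac p2\log x$ with
$p\ge2$. Assume that the samples are nonzero and that each nonzero proper
subspace $V$ contains fewer than $n\dim V/p$ of them. Then \eqref{eq:b}
holds for all $V\ne\{0\}$ with some $b<p$. By scale invariance we may
restrict $L_0$ to the closed set where $\min_iq_i=1$. There the subspace $V$
in the counting step is never $\{0\}$, and $\rho(q_i)=\frac p2\log_+q_i$. So
\eqref{eq:bound} holds with $a=p$ and $c=0$, and a minimizer exists.

Our choice of $b$ and $r$ uses the finiteness of the sample. We have not
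treated the extensions to general probability distributions given in
\cite{DSW,DPS,DT}, which go beyond the theorem of \cite{ZWG}.

\end{document}
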